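\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\text{KL}}
\newcommand{\QMF}{\mathcal Q_{\text{MF}}}
\newcommand{\cx}{\leq_{\text{cx}}}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of Likelihood Tempering in Wide Variational Bayesian Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mean-field variational inference in a Bayesian neural network of large width $M$ tends to return the prior. For linear networks in regression, Zhang and Randrianarisoa showed that tempering the likelihood at a temperature $T$ of order $1/M$ restores the predictive variance of the exact infinite-width posterior. We ask whether this remedy extends to binary classification, and we show that it does not when the data are separable. Our main result is that, in the same single-hidden-layer linear network with a logistic likelihood, \emph{no temperature} works: the predictive variance is at least $1-O(\sqrt{\log M/M})$ times its prior value, uniformly over all $T>0$ and, for a given margin, over all sample sizes. For networks of any depth with a monotone Lipschitz activation, the limiting variance cannot fall below its prior value while $\log(1/T)=o(\sqrt M)$ under the logistic link, or while $\log(1/T)=o(M)$ under the probit link. Both scales are sharp. In particular, the linear network with a probit link does undergo a phase transition, at $T=e^{-\tau M}$, and we compute its limiting variance for orthonormal inputs.
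\end{abstract}

\section{Introduction}\label{sec:introduction}

A Bayesian neural network (BNN) expresses what it does not know through the posterior spread of its outputs \citep{MacKay1992,Neal1996}. The posterior is commonly replaced by a Gaussian mean-field approximation, fitted by variational inference (VI) \citep{Graves2011,Blundell2015}. In practice, the Kullback-Leibler (KL) term of the variational objective is often multiplied by a temperature $T<1$ \citep{Osawa2019}, which amounts to tempering the likelihood. As the width $M$ grows, the exact posterior approaches that of the neural network Gaussian process (NNGP) \citep{Hron2020}. Wide networks therefore offer a precise test of what tempering achieves.

\paragraph{Prior dominance.}
\citet{Coker2022} prove that, without tempering and for odd Lipschitz activations, the first two predictive moments of mean-field VI converge to those of the prior. Their result includes the logistic likelihood. With $L$ hidden layers, their bound controls the second moment as long as the KL divergence to the prior is $o(M^{1/(2L+2)})$, a range in which the predictive mean does not move either.

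\paragraph{Tempering in regression.}
\citet{Huix2022} and \citet{Descours2023} propose a KL weight of order $1/M$ for shallow networks whose output is an average of neurons, and \citet{Harvey2026} propose a weight inversely proportional to the number of parameters. The work closest to ours is that of \citet{Zhang2026}, who determine the effect of every schedule $T=\tau/M^c$ on a single-hidden-layer linear network with a Gaussian likelihood and whitened inputs. The predictive mean starts to move at $c=1/2$ and the predictive variance at $c=1$. No schedule matches both NNGP posterior moments, but each can be matched separately. In particular, a temperature of order $1/M$ gives the correct variance.

\paragraph{Separable data.}
Much of the empirical case for tempering comes from classification \citep{Osawa2019,Wenzel2020}, where wide networks can usually separate the training data. The loss then has no finite minimizer. Point estimates diverge along a maximum-margin direction as the regularization vanishes \citep{Rosset2003,Wei2019}, and so does gradient descent \citep{Soudry2018}. \citet{Wenger2026} prove a variational counterpart for classifiers that are linear in their parameters and are trained with no KL term: the mean follows the maximum-margin direction, and the variance at the training inputs vanishes. Together with the regression results, this suggests that a small enough temperature should bring the variance down to any desired level.

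\paragraph{Question and setting.}
We ask how small the temperature must be for the predictive variance of a wide mean-field classifier to fall below its prior value, as the exact posterior variance does. We keep the scaling, the prior and the variational family of \citet{Zhang2026}, and we replace the Gaussian likelihood by a logistic or probit one. We allow arbitrary sequences of temperatures, and we also consider deep nonlinear networks.

\paragraph{Contributions.}
We obtain three results for separable data.
\begin{enumerate}
\item In the linear network with a logistic link, the transition of the variance disappears. We bound the variance from below, uniformly over all temperatures (Theorem~\ref{thm:logistic}). Separability is necessary for this (Proposition~\ref{prop:nonseparable}).
\item At every depth, the limiting variance is at least the prior variance if $\log(1/T)=o(\sqrt M)$ for the logistic link, or $\log(1/T)=o(M)$ for the probit link (Theorem~\ref{thm:deep}). This rules out every polynomial schedule. A sigmoid network shows that the scale $\sqrt M$ is sharp (Proposition~\ref{prop:sigmoid}).
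\item In the linear network with a probit link, the transition occurs at $T=e^{-\tau M}$, so the scale $M$ is sharp as well (Theorem~\ref{thm:probit}). For orthonormal inputs, exactly one value of $\tau$ recovers the NNGP posterior variance (Corollary~\ref{cor:recovery}).
\end{enumerate}

\section{Setting}\label{sec:setting}
This section defines the classifier, its infinite-width limit and the tempered objective, and it records some identities for linear networks. Proofs are deferred to the appendices.

\subsection{Model and Neural Network Gaussian Process}
Let $\varphi$ be a Lipschitz, nondecreasing and nonconstant activation. The network with $L$ hidden layers of width $M$ computes
\begin{equation*}
g^1(x)=\varphi(W_1x),\qquad g^{l}(x)=\varphi\Bigl(\frac{W_lg^{l-1}(x)}{\sqrt M}\Bigr)\quad(2\leq l\leq L),\qquad f(x)=\frac{b^\top g^L(x)}{\sqrt M},
\end{equation*}
where $x\in\R^d$, and all weights are independent standard Gaussians under the prior $p$. The usual factor $1/\sqrt d$ is absorbed into the inputs. The \emph{linear network} is the case $L=1$, $\varphi=\mathrm{id}$,
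\begin{equation*}
f(x)=\frac1{\sqrt M}\sum_{m=1}^Mb_ma_m^\top x,
\end{equation*}
where $a_m^\top$ is the $m$th row of $W_1$. We observe inputs $x_1,\dots,x_n\neq0$ and labels $y_i\in\{-1,1\}$, with negative log-likelihood $\sum_i\ell(y_if(x_i))$, where
\begin{equation*}
\ell(u)=\log(1+e^{-u})\quad\text{(logistic link)}\qquad\text{or}\qquad\ell(u)=-\log\Phi(u)\quad\text{(probit link)}.
\end{equation*}
Here $\Phi$ is the distribution function of $Z\sim\N(0,1)$. Limits are taken as $M\to\infty$ with the depth, the data and the test input fixed, and predictive moments are those of the latent output $f(x)$.

The prior converges to the NNGP \citep{Neal1996,Matthews2018}, whose variance is $v_0(x)=k_L$, where $k_0=\|x\|^2$ and $k_l=\E\,\varphi(\sqrt{k_{l-1}}Z)^2$. For the linear network, $v_0(x)=\|x\|^2$. Both likelihoods are bounded and continuous, so the exact posterior converges weakly to the NNGP posterior \citep{Hron2020}. We write $v_{\text{NNGP}}(x)$ for the variance of the latter, without tempering.

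\begin{lemma}\label{lem:nngp}
For either link, $v_{\text{NNGP}}(x)<v_0(x)$ whenever $f(x)$ is correlated with some $f(x_i)$ under the NNGP prior. This is the case at every training input.
\end{lemma}

We call the data \emph{separable} if there are finitely many $c_k\in\R$ and $u_k\in\R^d$ such that
\begin{equation}\label{eq:separable}
y_i\sum_kc_k\varphi(u_k^\top x_i)>0,\qquad i=1,\dots,n.
\end{equation}
If $\varphi$ is not affine, and the inputs are distinct and share a nonzero constant coordinate, then every labelling is separable, by universal approximation \citep{Leshno1993}. For the linear network, \eqref{eq:separable} is linear separability. In that model we set $z_i=y_ix_i$ and, for separable data,
\begin{equation*}
\hat w=\operatorname{argmin}\{\|w\|:w^\top z_i\geq1\text{ for all }i\},\qquad\gamma=1/\|\hat w\|.
\end{equation*}
Thus $\gamma$ is the margin, and $x_i$ is a \emph{support vector} if $\hat w^\top z_i=1$.

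\subsection{Tempered Mean-Field Variational Inference}
Under a distribution $q\in\QMF$, the rows of $W_1,\dots,W_L$ and the output weights $b_1,\dots,b_M$ are independent nondegenerate Gaussians. Each row may have a full covariance matrix. The tempered free energy and the optimality gap of $q$ are
\begin{equation*}
F_T(q)=\KL(q\,\|\,p)+\frac1T\sum_{i=1}^n\E_q\,\ell(y_if(x_i)),\qquad\Delta_T(q)=F_T(q)-\min_{\QMF}F_T.
\end{equation*}
The minimum is attained, because the KL term has compact sublevel sets and the second term is continuous and nonnegative. Given temperatures $T_M$, we write $q_M^*$ for any global minimizer at width $M$.

\subsection{Moments of the Linear Network}
For the linear network, let $q(a_m)=\N(\mu_{a_m},\Sigma_m)$ and $q(b_m)=\N(\mu_{b_m},s_m)$. Then $\E_qf(x)=w^\top x$ with $w=M^{-1/2}\sum_m\mu_{b_m}\mu_{a_m}$, and
\begin{equation}\label{eq:variance}
\Var_qf(x)=\frac1M\sum_{m=1}^M\Bigl[\mu_{b_m}^2x^\top\Sigma_mx+s_m(\mu_{a_m}^\top x)^2\Bigr]+\frac1M\sum_{m=1}^Ms_mx^\top\Sigma_mx.
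\end{equation}
Let $h(t)=t-1-\log t$, let $D(s,\Sigma)$ be half the sum of $h$ over $s$ and the eigenvalues of $\Sigma$, and put $D_m=D(s_m,\Sigma_m)$. As in \citet{Zhang2026}, the AM-GM inequality gives
\begin{equation}\label{eq:kl}
\KL(q\,\|\,p)=\frac12\sum_{m=1}^M\bigl(\|\mu_{a_m}\|^2+\mu_{b_m}^2\bigr)+\sum_{m=1}^MD_m\geq\sqrt M\|w\|+\sum_{m=1}^MD_m.
\end{equation}
Equality holds when one neuron has $\mu_{b_m}=(\sqrt M\|w\|)^{1/2}$ and $\mu_{a_m}=\mu_{b_m}w/\|w\|$, and all other means vanish. We then say that this neuron \emph{carries} $w$.

\begin{lemma}\label{lem:basic}
In the linear network, every $q\in\QMF$ satisfies $s_mx^\top\Sigma_mx\geq(1-\sqrt{8D_m})\|x\|^2$. Every global minimizer of $F_T$ satisfies $s_m\leq1$ and $\Sigma_m\preceq I_d$.
\end{lemma}

Lemmas~\ref{lem:nngp} and~\ref{lem:basic} are proved in Appendix~\ref{app:setting}.

\section{Likelihood Tempering}\label{sec:tempering}

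\subsection{Absence of a Transition under the Logistic Link}
An informal comparison of two costs explains our main result. By Lemma~\ref{lem:basic}, removing a fraction $\delta$ of the prior variance costs at least of order $M\delta^2$ in KL divergence. On separable data, raising every margin by $\delta$ costs only about $\sqrt M\delta/\gamma$, by \eqref{eq:kl}. Since the logistic loss satisfies $\ell''\leq|\ell'|$, the second operation lowers the loss at least as much as the first, up to a constant. Shrinking the variance is thus worthwhile only for $\delta\lesssim1/(\gamma\sqrt M)$. The temperature multiplies both gains and drops out of the comparison.

\begin{theorem}\label{thm:logistic}
Consider the linear network with the logistic link, and separable data with margin $\gamma$ and $\max_i\|x_i\|\leq r$. There is a constant $C$, depending only on $r$, such that for all $M\geq2$, $T>0$, $q\in\QMF$ and $x\in\R^d$,
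\begin{equation*}
\Var_qf(x)\geq v_0(x)\Biggl(1-C\sqrt{\frac{\gamma^{-2}+d\log M+\Delta_T(q)}{M}}\Biggr).
\end{equation*}
\end{theorem}

At a global minimizer, the bound involves neither $T$ nor $n$. It remains valid if $T\to0$ at a fixed width, or if arbitrarily many observations with the same margin and radius are added.

The difficulty in the proof (Appendix~\ref{app:logistic}) is that the means are unbounded as $T\to0$, and any error in the expected loss is multiplied by $1/T$. We therefore build from $q$ a distribution whose expected loss is \emph{no larger} at every data point. One neuron takes over all the means, a second raises the margins, and the other $M-2$ return to the prior. Merging the means into one neuron is the idea behind Theorem~2.1 of \citet{Zhang2026}. Their argument uses the fact that the squared loss depends on two moments only, and we replace it by a comparison in the convex order.

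The next proposition identifies what tempering does instead. It is a variational analogue of the margin theorem of \citet{Rosset2003}.

\begin{proposition}\label{prop:margin}
Under the assumptions of Theorem~\ref{thm:logistic}, if $T_M\sqrt M\to0$, then
\begin{equation*}
\frac{\E_{q_M^*}f(x)}{\log\bigl(1/(T_M\sqrt M)\bigr)}\to\hat w^\top x.
\end{equation*}
\end{proposition}

For $T_M=\tau/M^c$ with $c>1/2$, the mean is therefore $(c-\frac12)(\log M)\,\hat w^\top x+o(\log M)$, and the value $c=1$ plays no special role. Without separability, the variance collapses for $c>1$, as it does in regression.

\begin{proposition}\label{prop:nonseparable}
Consider the linear network with either link. If the data are not separable and $MT_M\to0$, then $\Var_{q_M^*}f(x_i)\to0$ for some $i$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:propositions}.

\subsection{Deep and Nonlinear Networks}
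At every depth, margins of size $o(\sqrt M)$ can be produced at a KL cost of $o(M)$, whereas reducing the variance costs at least of order $M$. The relevant temperature is thus the value of the loss at a margin of order $\sqrt M$.

\begin{theorem}\label{thm:deep}
Let $L\geq1$, let the data be separable, and let $T_M\in(0,1]$ satisfy
\begin{equation*}
\log(1/T_M)=o(\sqrt M)\quad\text{(logistic link)}\qquad\text{or}\qquad\log(1/T_M)=o(M)\quad\text{(probit link)}.
\end{equation*}
If $q_M\in\QMF$ and $\Delta_{T_M}(q_M)=o(M)$, then, for every $x\in\R^d$,
\begin{equation*}
\liminf_{M\to\infty}\Var_{q_M}f(x)\geq v_0(x).
\end{equation*}
For the linear network, $\Var_{q_M^*}f(x)\to v_0(x)$.
\end{theorem}

The proof (Appendix~\ref{app:deep}) follows the plan of \citet{Coker2022}, which is to bound the KL divergence at the optimum and then to compare the network with the prior. Here both steps are carried out at the scale $o(M)$, where the network does fit the labels.

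\begin{remark}
Theorems~\ref{thm:logistic} and~\ref{thm:deep} also hold for the fully factorized Gaussian family, since the comparison distributions in their proofs then belong to that family.
\end{remark}

The scale $\sqrt M$ cannot be improved, so Theorem~\ref{thm:logistic} does not extend to all activations (Appendix~\ref{app:sigmoid}).

\begin{proposition}\label{prop:sigmoid}
Let $L=d=n=1$, $x_1=y_1=1$ and $\varphi(t)=1/(1+e^{-t})$, with the logistic link and $T_M=e^{-\tau\sqrt M}$. For every sufficiently small $\tau>0$, $\Var_{q_M^*}f(-1)$ converges to a limit strictly smaller than $v_0(-1)$.
\end{proposition}

\subsection{Phase Transition under the Probit Link}
For the probit loss, $\ell''(u)/|\ell'(u)|$ grows like $u$. The two costs above become comparable when the margins reach order $\sqrt M$, and a transition reappears. To describe it, take $\kappa\in(0,1/\sqrt d)$ and define $v$, $\lambda>0$ and $\tau$ by
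\begin{equation}\label{eq:curve}
v=(1-\kappa\sqrt d)\Bigl(1-\frac\kappa{\sqrt d}\Bigr),\qquad\lambda^2+\frac\lambda\kappa=\frac1v,\qquad\tau=\frac{\lambda^2}2+\kappa\lambda-\frac12\log(1+\kappa\lambda).
\end{equation}
As $\kappa$ increases, $v$ decreases from $1$ to $0$, while $\lambda$ and $\tau$ increase from $0$ to $\infty$. Hence \eqref{eq:curve} defines a decreasing bijection $\tau\mapsto v(\tau)$ from $(0,\infty)$ onto $(0,1)$.

\begin{theorem}\label{thm:probit}
Consider the linear network with the probit link and separable data, and let $T_M=\exp(-\tau M^c)$ with $\tau,c>0$.
\begin{enumerate}
\item If $c<1$, then $\Var_{q_M^*}f(x)\to v_0(x)$ for every $x$.
\item If $c=1$ and the inputs form an orthonormal basis of $\R^d$, then $\Var_{q_M^*}f(x)\to v(\tau)\,v_0(x)$ for every $x$.
\item If $c>1$, then $\Var_{q_M^*}f(x_i)\to0$ for every support vector $x_i$.
\end{enumerate}
\end{theorem}

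These are the three variance regimes of \citet{Zhang2026}, with $\log(1/T)$ in the role of $1/T$. The assumption in case~2 is their whitening condition with $n=d$. Case~3 and Theorem~\ref{thm:logistic} show that the two links, which are often used interchangeably, behave in opposite ways on every separable dataset. The proof is given in Appendix~\ref{app:probit}.

\begin{corollary}\label{cor:recovery}
Let the data be separable.
\begin{enumerate}
\item For either link and every depth, no schedule $T_M=\tau/M^c$ recovers $v_{\text{NNGP}}$ at any training input.
\item For the linear network with the logistic link, no sequence of temperatures does so.
\item For the linear network with the probit link and inputs forming an orthonormal basis, the schedule $T_M=\exp(-\tau M^c)$ recovers $v_{\text{NNGP}}(x)$ for all $x$ if and only if $c=1$ and $v(\tau)=1-1/\pi$.
\end{enumerate}
\end{corollary}

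The first two items combine Lemma~\ref{lem:nngp} with Theorems~\ref{thm:deep} and~\ref{thm:logistic}. For the third, the variables $y_if(x_i)$ are independent under the NNGP posterior, with density $2\Phi'\Phi$. This density has mean $1/\sqrt\pi$ and second moment $1$, so $v_{\text{NNGP}}(x)=(1-1/\pi)\|x\|^2$, and Theorem~\ref{thm:probit} applies. For $d=1$, the solution is $\tau\approx0.052$.

Table~\ref{tab:scales} collects the critical scales.

\begin{table}[ht]
\centering
\caption{Temperatures at which the limiting variance can first fall below the prior variance. The first row is due to \citet{Zhang2026}. The others assume separable data.}
\label{tab:scales}
\renewcommand{\arraystretch}{1.3}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}llll@{}}
\toprule
\textbf{Network}&\textbf{Likelihood}&\textbf{No reduction if}&\textbf{Reduction at}\\
\midrule
Linear&Gaussian&$T=\tau/M^c$, $c<1$&$T=\tau/M$\\
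Linear&Logistic&$T>0$&No temperature\\
Any depth&Logistic&$\log(1/T)=o(\sqrt M)$&$T=e^{-\tau\sqrt M}$ (sigmoid example)\\
Any depth&Probit&$\log(1/T)=o(M)$&$T=e^{-\tau M}$ (linear example)\\
\bottomrule
\end{tabular*}
\end{table}

\section{Discussion}\label{sec:discussion}
In regression, a temperature of order $1/M$ acts on the variance because the mean has nothing left to gain once it reaches the least-squares fit. A classifier on separable data can always gain from larger margins, and in a wide network these are far cheaper than a smaller variance. Rules that scale the KL term by a power of the width, or of the number of parameters, therefore cannot reproduce the contraction of the posterior variance in the NNGP scaling.

Several questions remain. We have not determined whether Theorem~\ref{thm:logistic} extends to deep linear networks or to softmax outputs. The bound becomes vacuous for margins of order $M^{-1/2}$, and the passage from this regime to that of Proposition~\ref{prop:nonseparable} is not described here. Finally, our lower bounds apply to any algorithm that reaches an optimality gap $o(M)$, but they do not cover runs that are stopped earlier.

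\appendix

\section{Supplementary Material for Section~\ref{sec:setting}}\label{app:setting}

\subsection{Elementary Bounds}
Both losses are positive and decreasing, with $0<\ell''\leq1$. In particular, $\ell(u)\leq C(1+u^2)$. The logistic loss satisfies $\ell(u)\leq e^{-u}$ for all $u$, and $\ell(u)\geq e^{-u}/2$ for $u\geq0$. The probit loss satisfies
\begin{equation}\label{eq:probit-bounds}
\frac{e^{-u_+^2/2}}{C(1+u_+)}\leq\Phi(-u)\leq\ell(u)\leq Ce^{\Lambda^2/2-\Lambda u}\qquad(u\in\R,\ \Lambda\geq1),
\end{equation}
with $u_+=\max(u,0)$ and an absolute constant $C$. The last inequality follows from $\ell(u)\leq2\Phi(-u)\leq e^{-u^2/2}$ when $u\geq0$, and from the quadratic growth of $\ell$ when $u<0$.

If $G_1\sim\N(\mu_1,\sigma_1^2)$ and $G_2\sim\N(\mu_2,\sigma_2^2)$ are independent and $|t|\sigma_1\sigma_2<1$, two Gaussian integrations give the classical formula
\begin{equation}\label{eq:mgf}
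\log\E e^{-tG_1G_2}=-\frac12\log(1-t^2\sigma_1^2\sigma_2^2)+\frac{-t\mu_1\mu_2+t^2(\mu_1^2\sigma_2^2+\mu_2^2\sigma_1^2)/2}{1-t^2\sigma_1^2\sigma_2^2}.
\end{equation}
In all our applications the numerator is nonpositive, so dropping the denominator gives an upper bound. We also use $-\log(1-t)\leq2t$ for $0\leq t\leq1/2$.

\subsection{Proof of Lemma~\ref{lem:nngp}}
\begin{proof}
Under the NNGP prior, write $f(x)=\omega_0^\top\xi$ and $f(x_i)=\omega_i^\top\xi$ with $\xi\sim\N(0,I_{n+1})$. The negative log-posterior of $\xi$ has Hessian $H=I_{n+1}+\sum_i\ell''(y_i\omega_i^\top\xi)\,\omega_i\omega_i^\top$. The inequality of \citet{Brascamp1976} states that $\Var\psi\leq\E[\nabla\psi^\top H^{-1}\nabla\psi]$ for smooth $\psi$ under this posterior. Hence $v_{\text{NNGP}}(x)\leq\E[\omega_0^\top H^{-1}\omega_0]$. Since $\ell''>0$, the integrand is strictly smaller than $\|\omega_0\|^2=v_0(x)$ if $\omega_0^\top\omega_i\neq0$ for some $i\geq1$. At a training input, $x_i\neq0$ gives $k_l>0$ for every $l$, so $\|\omega_i\|^2>0$.
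\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Let $t$ be the smallest eigenvalue of $\Sigma_m$. Since $h(u)\geq(1-u)_+^2/2$,
\begin{equation*}
1-s_mt\leq(1-s_m)_++(1-t)_+\leq\sqrt{8D_m}.
\end{equation*}
For the second claim, $f(z_i)$ is affine in $a_m$ when the other weights are fixed. Truncating the eigenvalues of $\Sigma_m$ at $1$ removes an independent centred Gaussian from $a_m$. By Jensen's inequality, this does not increase the expected loss, and it strictly lowers $D_m$ unless $\Sigma_m\preceq I_d$. The same argument applies to $b_m$.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:tempering}}

\subsection{Two Comparison Lemmas}
For centred random variables, write $Y\cx N$ if $\E\psi(Y)\leq\E\psi(N)$ for every convex $\psi$. By convexity, a convex combination of variables that are each $\cx N$ is itself $\cx N$, whatever their joint law. Centred Gaussians are ordered by their variances.

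In the linear network, put $\alpha_m=a_m-\mu_{a_m}$ and $\beta_m=b_m-\mu_{b_m}$. For a fixed $z$, we have $f(z)=w^\top z+N$, where
\begin{equation}\label{eq:decomposition}
N=U+V+\sum_mX_m,\quad U=\sum_m\frac{\mu_{b_m}\alpha_m^\top z}{\sqrt M},\quad V=\sum_m\frac{\beta_m\mu_{a_m}^\top z}{\sqrt M},\quad X_m=\frac{\beta_m\alpha_m^\top z}{\sqrt M}.
\end{equation}
The terms $U,V,X_1,\dots,X_M$ are centred and uncorrelated, and $U$ and $V$ are Gaussian.

\begin{lemma}\label{lem:order}
We have $U\cx N$, $V\cx N$, and $\sum_mt_mX_m\cx N$ for all $t_1,\dots,t_M\in[0,1]$.
\end{lemma}
\begin{proof}
The first two claims follow from $U=\E[N\mid\alpha]$ and $V=\E[N\mid\beta]$. Let $X=\sum_mX_m$. Changing the signs of all $\alpha_m$ and $\beta_m$ shows that $X-U-V$ has the law of $N$. Since $X$ is the average of these two variables, $X\cx N$. Finally, the $X_m$ are independent and symmetric, so $\E\psi(\sum_mt_mX_m)$ is convex and even in each $t_m$. It is therefore nondecreasing in each $t_m\geq0$.
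\end{proof}

The second lemma exchanges variance for margin, at a rate that does not depend on the current margin $u$.

\begin{lemma}\label{lem:exchange}
Let $\ell$ be the logistic loss, $M\geq\max(3,2r^2)$ and $C_1=e^{r^2+r}$. For $1\leq m\leq M-2$, let $0\leq\rho_m\leq\rho\leq r$, and let $\eta_m,\eta_m'$ be independent standard Gaussians. Set
\begin{equation*}
N_0=\frac1{\sqrt M}\sum_m\rho_m\eta_m\eta_m',\qquad N_1=\frac\rho{\sqrt M}\sum_m\eta_m\eta_m',\qquad\delta=\frac1M\sum_m(\rho^2-\rho_m^2).
\end{equation*}
If $Y$ is independent of these variables and $\E e^{-Y}\leq e^{-C_1\delta}$, then $\E\ell(u+N_1+Y)\leq\E\ell(u+N_0)$ for every $u\in\R$.
\end{lemma}
\begin{proof}
Conditionally on $\eta'$, the variables $N_0$ and $N_1$ are centred Gaussians, with variances $S_0\leq S_1$. Put $S=S_1-S_0=M^{-1}\sum_m(\rho^2-\rho_m^2)\eta_m'^2$. Then $N_1$ has the law of $N_0+\sqrt SZ$, with $Z$ independent of everything else. With $\omega(u)=1/(1+e^u)$, we have
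\begin{equation*}
\ell(u+t)-\ell(u)=\log\bigl(1+\omega(u)(e^{-t}-1)\bigr)\leq\omega(u)(e^{-t}-1).
\end{equation*}
Apply this at $u+N_0$ with $t=\sqrt SZ+Y$, and integrate over $Z$ and $Y$, to get
\begin{equation}\label{eq:exchange}
\E\ell(u+N_1+Y)-\E\ell(u+N_0)\leq\E\bigl[\omega(u+N_0)(e^{S/2-C_1\delta}-1)\bigr].
\end{equation}
As $\log\omega$ is $1$-Lipschitz, $e^{-|N_0|}\leq\omega(u+N_0)/\omega(u)\leq e^{|N_0|}$. Since $\E|N_0|\leq r$, Jensen's inequality gives $\E\,\omega(u+N_0)\geq e^{-r}\omega(u)$. Moreover, $\E[e^{|N_0|}\mid\eta']\leq2e^{S_0/2}$ and $e^{S/2}-1\leq(S/2)e^{S/2}$, so
\begin{equation*}
\E\bigl[\omega(u+N_0)(e^{S/2}-1)\bigr]\leq\omega(u)\,\E[Se^{S_1/2}]=\omega(u)\,\delta\Bigl(1-\frac{\rho^2}M\Bigr)^{-M/2}\leq\omega(u)\,\delta e^{r^2}.
\end{equation*}
Hence $\E[\omega(u+N_0)e^{S/2}]\leq(1+C_1\delta)\,\E\,\omega(u+N_0)$, and the right side of \eqref{eq:exchange} is nonpositive.
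\end{proof}

\subsection{Proof of Theorem~\ref{thm:logistic}}\label{app:logistic}
\begin{proof}
For $C$ large enough, the claim is trivial unless $M\geq\max(9,4r^4/\gamma^2)$, which we assume. Since $\gamma\leq r$, this gives $M\geq4r^2$. Fix $q\in\QMF$. Let $j$ maximize $|\mu_{b_m}|$, let $k$ minimize $s_m$, and let $J$ be a set of two indices containing $j$ and $k$. Put
\begin{equation*}
\varepsilon=M^{-1/2},\qquad A^2=\sum_m\|\mu_{a_m}\|^2,\qquad B^2=\sum_m\mu_{b_m}^2,\qquad\bar D=\sum_{m\notin J}D_m,
\end{equation*}
and $\nu^2=2C_1r^2\bigl(7+\sqrt{8\bar D}\bigr)/\gamma$. Define $q'\in\QMF$ by
\begin{align*}
q'(a_1)&=\N\bigl(\sqrt Mw/B,\ \varepsilon^2\Sigma_j/M\bigr),&q'(b_1)&=\N(B,\ \varepsilon^2s_k),\\
q'(a_2)&=\N(\nu\gamma\hat w,\ I_d),&q'(b_2)&=\N(\nu,1),
\end{align*}
with the prior on the other $M-2$ neurons. If $B=0$, then $w=0$ and we read $w/B$ as $0$. Fix $z=z_i$, and use the notation \eqref{eq:decomposition} for $q$. Under $q'$, write $f(z)=G+Y+N_1$ for the independent contributions of neuron $1$, neuron $2$ and the rest. The last one is the variable $N_1$ of Lemma~\ref{lem:exchange} with $\rho=\|z\|$.

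\emph{Step 1: the first neuron.} As in \eqref{eq:decomposition}, $G=w^\top z+U'+V'+X'$. The terms $U'$ and $V'$ are centred Gaussians. The choice of $j$ gives
\begin{equation*}
\Var(U'/\varepsilon)=\frac{B^2z^\top\Sigma_jz}{M^2}\leq\frac{\mu_{b_j}^2z^\top\Sigma_jz}M\leq\Var U,
\end{equation*}
while the Cauchy-Schwarz inequality and the choice of $k$ give
\begin{equation*}
\Var(V'/\varepsilon)=\frac{s_k(w^\top z)^2}{B^2}\leq\frac{s_k}M\sum_m(\mu_{a_m}^\top z)^2\leq\Var V.
\end{equation*}
The variable $X'/\varepsilon$ has the law of $tX_j$ with $t=\varepsilon\sqrt{s_k/(Ms_j)}\leq1$. By Lemma~\ref{lem:order}, each of $U'/\varepsilon$, $V'/\varepsilon$ and $X'/\varepsilon$ is therefore $\cx N$.

For $m\notin J$, let $\rho_m=(1-3\varepsilon)\min\{\|z\|,(s_mz^\top\Sigma_mz)^{1/2}\}$, and let $N_0$ be the corresponding variable of Lemma~\ref{lem:exchange}, independent of $G$. It has the law of $(1-3\varepsilon)\sum_{m\notin J}t_mX_m$ for some $t_m\in[0,1]$. Thus $U'+V'+X'+N_0$ is a convex combination, with weights $\varepsilon,\varepsilon,\varepsilon,1-3\varepsilon$, of variables that are $\cx N$. Since $\ell$ is convex,
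\begin{equation}\label{eq:step1}
\E\ell(G+N_0)\leq\E_q\ell(f(z)).
\end{equation}

\emph{Step 2: the second neuron.} Lemma~\ref{lem:basic} gives $\|z\|^2-\rho_m^2\leq r^2(6\varepsilon+\sqrt{8D_m})$. By the Cauchy-Schwarz inequality, the quantity $\delta$ of Lemma~\ref{lem:exchange} satisfies
\begin{equation*}
\delta\leq r^2\bigl(6+\sqrt{8\bar D}\bigr)/\sqrt M.
\end{equation*}
Since $\gamma\leq\gamma\hat w^\top z\leq r$, formula \eqref{eq:mgf} with $t=M^{-1/2}$ gives
\begin{equation*}
\log\E e^{-Y}\leq\frac{r^2}M-\nu^2\Bigl(\frac\gamma{\sqrt M}-\frac{r^2}M\Bigr)\leq\frac{r^2}M-\frac{\gamma\nu^2}{2\sqrt M}\leq-C_1\delta.
\end{equation*}
Apply Lemma~\ref{lem:exchange} conditionally on $G$, and then \eqref{eq:step1}. We obtain
\begin{equation}\label{eq:no-larger}
\E_{q'}\ell(f(z_i))\leq\E_q\ell(f(z_i)),\qquad i=1,\dots,n.
\end{equation}

\emph{Step 3: the KL divergence.} Since $\sqrt M\|w\|\leq AB$, the means of neuron $1$ cost at most $(A^2+B^2)/2$. Since $h(tu)\leq h(u)-\log t$ for $0<t\leq1$, its covariances cost at most $\sum_{m\in J}D_m+(d+\frac12)\log M$. Neuron $2$ costs $\nu^2$, and the others cost nothing. With \eqref{eq:kl} and \eqref{eq:no-larger}, this gives
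\begin{equation*}
-\Delta_T(q)\leq F_T(q')-F_T(q)\leq-\bar D+(d+\tfrac12)\log M+\frac{2C_1r^2}\gamma\bigl(7+\sqrt{8\bar D}\bigr).
\end{equation*}
By the AM-GM inequality and $\gamma\leq r$, the last term is at most $\bar D/2+C_2\gamma^{-2}$, where $C_2$ depends only on $r$. Hence
\begin{equation*}
\bar D\leq2\Delta_T(q)+3d\log M+2C_2\gamma^{-2}.
\end{equation*}
Finally, \eqref{eq:variance}, Lemma~\ref{lem:basic} and the Cauchy-Schwarz inequality give
\begin{equation*}
\Var_qf(x)\geq\frac1M\sum_{m\notin J}s_mx^\top\Sigma_mx\geq\|x\|^2\Bigl(1-\frac2M-\sqrt{8\bar D/M}\Bigr),
\end{equation*}
and the theorem follows.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:margin} and~\ref{prop:nonseparable}}\label{app:propositions}
From now on, constants may depend on every quantity that is held fixed as $M\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $\Lambda=\log(1/(T_M\sqrt M))\to\infty$. Let one neuron carry $\Lambda\hat w$, with covariances $I_d/\Lambda$ and $1/\Lambda$, and leave the others at the prior. The KL divergence is $\sqrt M\Lambda\|\hat w\|+O(\log\Lambda)$. By \eqref{eq:mgf}, $\E\ell(f(z_i))\leq\E e^{-f(z_i)}\leq Ce^{-\Lambda}=CT_M\sqrt M$. Therefore
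\begin{equation*}
F_{T_M}(q_M^*)\leq\sqrt M\Lambda\bigl(\|\hat w\|+o(1)\bigr).
\end{equation*}
For the minimizer, \eqref{eq:kl} gives $\|w\|/\Lambda\leq\|\hat w\|+o(1)$. Jensen's inequality gives $\ell(w^\top z_i)\leq T_MF_{T_M}(q_M^*)\leq C\Lambda e^{-\Lambda}$, whence $w^\top z_i/\Lambda\geq1-o(1)$. Every limit point of $w/\Lambda$ thus solves the problem defining $\hat w$, whose solution is unique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonseparable}]
Let $R_*=\inf_w\sum_i\ell(w^\top z_i)$ and fix $\varepsilon\in(0,1)$. Let one neuron carry a fixed $w$ whose total loss is at most $R_*+\varepsilon$, and give all neurons the covariances $\varepsilon I_d$ and $\varepsilon$. The KL divergence is $O(M)$. By \eqref{eq:variance} and $\ell''\leq1$, the total expected loss is at most $R_*+\varepsilon+\varepsilon^2\sum_i\|z_i\|^2+o(1)$. Since $MT_M\to0$ and $\varepsilon$ is arbitrary, the total expected loss under $q_M^*$ is at most $R_*+o(1)$. Under $q_M^*$, write $f(z_i)=w^\top z_i+N^{(i)}$. The nonnegative gaps $\E\ell(f(z_i))-\ell(w^\top z_i)$ then tend to zero, and all $w^\top z_i$ are bounded below.

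As the data are not separable, $0$ is a convex combination of the $z_i$. Choose $i$ with a positive coefficient. Then $w^\top z_i$ is also bounded above. For $u$ in a bounded set, $\ell''>0$ gives $\ell(u+t)-\ell(u)-\ell'(u)t\geq\min(t^2,1)/C$, so $N^{(i)}\to0$ in probability. A polynomial $N$ of degree two in Gaussian variables satisfies $\E N^4\leq81(\E N^2)^2$, by hypercontractivity. The Paley-Zygmund inequality then gives $\mathbb P(N^2\geq\E N^2/2)\geq1/324$, which forces $\Var N^{(i)}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
\begin{proof}
\emph{Step 1: large margins at a small cost.} Fix a small $\eta>0$. We say that an event is \emph{overwhelming} if its probability is at least $1-e^{-M/C}$ for large $M$, where $C$ may depend on $\eta$. We construct a fully factorized Gaussian $q$, deterministic vectors $e^l\in[-1,1]^M$ and constants $\delta_l,B_l>0$ such that the events
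\begin{equation}\label{eq:induction}
\frac{y_i\,(e^l)^\top g^l(x_i)}M\geq\delta_l\quad\text{and}\quad\frac{\|g^l(x_i)\|}{\sqrt M}\leq B_l\qquad\text{for all }i
\end{equation}
are overwhelming, for $l=1,\dots,L$.

Rescale \eqref{eq:separable} so that $|c_k|\leq1$. Since $\varphi$ is Lipschitz, there is $\sigma_0>0$ such that $y_i\sum_kc_k\E\varphi(u_k^\top x_i+\sigma_0\|x_i\|Z)>0$ for all $i$. For each $k$, give $\lfloor\eta M\rfloor$ rows of $W_1$ the law $\N(u_k,\sigma_0^2I_d)$, and set $e^1_m=c_k$ on these rows. Leave the other rows at the prior, with $e_m^1=0$. For $l=1$, the first quantity in \eqref{eq:induction} has a mean bounded below by a positive constant, and the second has a bounded mean. Both are $O(M^{-1/2})$-Lipschitz functions of a standard Gaussian vector, so Gaussian concentration gives \eqref{eq:induction}.

Suppose that \eqref{eq:induction} is overwhelming for some $l<L$. Let $e^{l+1}$ have $\lfloor M/2\rfloor$ entries equal to $1$, as many equal to $-1$, and possibly one zero. Give $W_{l+1}$ the mean $\eta M^{-1/2}e^{l+1}(e^l)^\top$ and unit variances. Conditionally on the preceding layers,
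\begin{equation*}
g_m^{l+1}(x_i)=\varphi(e_m^{l+1}t+\sigma Z_m),\qquad t=\eta\frac{(e^l)^\top g^l(x_i)}M,\qquad\sigma=\frac{\|g^l(x_i)\|}{\sqrt M},
\end{equation*}
with independent standard Gaussians $Z_m$. On the event \eqref{eq:induction}, the Cauchy-Schwarz inequality places $(y_it,\sigma)$ in $[\eta\delta_l,\eta B_l]\times[\delta_l,B_l]$. The function
\begin{equation*}
\Psi(t,\sigma)=\E\bigl[\varphi(t+\sigma Z)-\varphi(-t+\sigma Z)\bigr]
\end{equation*}
is continuous and odd in $t$. It is positive for $t,\sigma>0$, because $\varphi$ is nondecreasing and nonconstant. At level $l+1$, the first quantity in \eqref{eq:induction} has conditional mean $M^{-1}\lfloor M/2\rfloor\Psi(y_it,\sigma)$, which is thus bounded below by a positive constant. The second has a bounded conditional mean. Gaussian concentration again completes the induction.

Finally, take $b\sim\N(\eta e^L,I_M)$. Conditionally on the hidden layers, $f(x_i)=\sqrt Mt+\sigma Z$, with $t$ and $\sigma$ as above for $l=L$. Hence $y_if(x_i)\geq\delta\sqrt M$ is overwhelming, where $\delta=\eta\delta_L/2$.

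The first layer costs at most $C_0\eta M$ in KL divergence, with $C_0$ independent of $\eta$, and each of the other $L$ layers costs at most $\eta^2M/2$. The output is bounded by a polynomial in $M$ and in the Euclidean norm of the weights, so $\E_q\ell(y_if(x_i))^2\leq M^C$. By the Cauchy-Schwarz inequality,
\begin{equation*}
F_{T_M}(q)\leq\Bigl(C_0\eta+\frac{L\eta^2}2\Bigr)M+\frac n{T_M}\Bigl(\ell(\delta\sqrt M)+M^Ce^{-M/C}\Bigr).
\end{equation*}
The last term tends to zero, since $\ell(\delta\sqrt M)$ is at most $e^{-\delta\sqrt M}$ for the logistic link and $e^{-\delta^2M/2}$ for the probit link. As $\eta$ is arbitrary, $\min F_{T_M}=o(M)$, and so $\KL(q_M\,\|\,p)=o(M)$.

\emph{Step 2: comparison with the prior.} Draw hidden weights $\tilde W_l$ from the prior, and obtain weights $W_l$ with law $q_M$ by applying to each row the map $\xi\mapsto\mu+\Sigma^{1/2}\xi$ of its variational factor. Since $(\sqrt t-1)^2\leq h(t)$,
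\begin{equation*}
\sum_{l=1}^L\E\|W_l-\tilde W_l\|_F^2\leq2\,\KL(q_M\,\|\,p)=o(M).
\end{equation*}
Let $g^l$ and $\tilde g^l$ be the activations of the two networks at $x$. By induction and the conditional law of large numbers, $\E(\tilde g_1^l)^2$ is bounded and $\|\tilde g^l\|^2/M\to k_l$ in probability. We have $\|g^1-\tilde g^1\|=o_P(\sqrt M)$ and, for $l\geq2$,
\begin{equation*}
\|g^l-\tilde g^l\|\leq\frac C{\sqrt M}\Bigl(\|W_l\|_{\text{op}}\|g^{l-1}-\tilde g^{l-1}\|+\|W_l-\tilde W_l\|_F\|\tilde g^{l-1}\|\Bigr).
\end{equation*}
Since $\|W_l\|_{\text{op}}\leq\|\tilde W_l\|_{\text{op}}+\|W_l-\tilde W_l\|_F=O_P(\sqrt M)$, it follows that $\|g^L-\tilde g^L\|=o_P(\sqrt M)$.

Let $s_m$ be the variance of $b_m$ and $t_m=\min(s_m,1)$. From $h(s_m)\geq(1-t_m)^2/2$ we get $M^{-1}\sum_m(1-t_m)\to0$. The $\tilde g_m^L$ are identically distributed, so $M^{-1}\sum_m(1-t_m)(\tilde g_m^L)^2\to0$ in expectation. Consequently, $M^{-1}\sum_mt_m(g_m^L)^2\to v_0(x)$ in probability. Conditioning on the hidden weights gives
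\begin{equation*}
\Var_{q_M}f(x)\geq\E\Bigl[\frac1M\sum_ms_m(g_m^L)^2\Bigr]\geq\E\Bigl[\frac1M\sum_mt_m(g_m^L)^2\Bigr],
\end{equation*}
and Fatou's lemma proves the lower bound. For the linear network, \eqref{eq:variance}, \eqref{eq:kl} and Lemma~\ref{lem:basic} give the matching bound $\Var_{q_M^*}f(x)\leq\|x\|^2\bigl(1+2\,\KL(q_M^*\,\|\,p)/M\bigr)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sigmoid}}\label{app:sigmoid}
\begin{proof}
Describe a neuron by $\vartheta=(\mu_b,s,\mu,t)$, where $b\sim\N(\mu_b,s)$ and $a\sim\N(\mu,t)$. Let $K(\vartheta)$ be its KL divergence to the prior and $\bar\varphi=\E\varphi(a)\in(0,1)$. For $\lambda>0$, consider
\begin{equation*}
G_\lambda(\vartheta)=K(\vartheta)-\lambda\mu_b\bar\varphi=\frac12\Bigl[(\mu_b-\lambda\bar\varphi)^2+h(s)+\mu^2+h(t)-\lambda^2\bar\varphi^2\Bigr].
\end{equation*}
This function has compact sublevel sets. At a minimizer, $\mu_b=\lambda\bar\varphi$, $s=1$, and $(\mu,t)$ minimizes $\mu^2+h(t)-\lambda^2\bar\varphi^2$, so that $\mu^2+h(t)\leq\lambda^2$. For small $\lambda$, the last objective is strictly convex on a fixed neighbourhood of $(0,1)$. The minimizer $\vartheta_\lambda$ is then unique. At $(\mu,t)=(0,1)$ we have $\bar\varphi=1/2$, $\partial_t\bar\varphi=0$ and $\partial_\mu\bar\varphi=\beta$, where $\beta=\E\varphi'(Z)$. The implicit function theorem gives, at $\vartheta_\lambda$,
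\begin{equation*}
\mu=\frac{\beta\lambda^2}2+O(\lambda^4),\qquad t=1+O(\lambda^4),\qquad\mu_b=\frac\lambda2+O(\lambda^3),\qquad\mu_b\bar\varphi=\frac\lambda4+O(\lambda^3).
\end{equation*}
For small $\tau$, we can thus fix a small $\lambda$ for which $\mu_b\bar\varphi=\tau$.

If all neurons have parameter $\vartheta_\lambda$, then $\log\E e^{-f(1)}=M\log\E e^{-b\varphi(a)/\sqrt M}=-\tau\sqrt M+O(1)$. Hence $F_{T_M}(q_M^*)\leq MK(\vartheta_\lambda)+O(1)$. By Jensen's inequality, $\ell(\E_{q_M^*}f(1))\leq CMe^{-\tau\sqrt M}$, so $\E_{q_M^*}f(1)\geq\tau\sqrt M-O(\log M)$. The parameters $\vartheta^{(m)}$ of the neurons of $q_M^*$ therefore satisfy
\begin{equation}\label{eq:lagrangian}
\frac1M\sum_mG_\lambda(\vartheta^{(m)})\leq K(\vartheta_\lambda)-\lambda\tau+o(1)=\min G_\lambda+o(1).
\end{equation}
Now $\Var_{q_M^*}f(-1)=M^{-1}\sum_mV(\vartheta^{(m)})$, where $V(\vartheta)=s\,\E\varphi(-a)^2+\mu_b^2\Var\varphi(-a)$. This function is continuous, and $V\leq s+\mu_b^2\leq C(1+G_\lambda-\min G_\lambda)$. For every $\varepsilon>0$ there is thus a constant $C_\varepsilon$ with $|V-V(\vartheta_\lambda)|\leq\varepsilon+C_\varepsilon(G_\lambda-\min G_\lambda)$. By \eqref{eq:lagrangian}, the variance converges to $V(\vartheta_\lambda)$.

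Since $\varphi-1/2$ is odd, $\partial_\mu\E\varphi(-a)^2=-\beta$ at $(0,1)$, and
\begin{equation*}
V(\vartheta_\lambda)=v_0(-1)-\frac{\lambda^2}4\bigl(2\beta^2-\Var\varphi(Z)\bigr)+O(\lambda^4).
\end{equation*}
The bound $|\varphi(u)-1/2|\leq|u|/4$ gives $\Var\varphi(Z)\leq1/16$. The identity $\varphi'=1/4-(\varphi-1/2)^2$ then gives $\beta\geq3/16$. Hence $2\beta^2-\Var\varphi(Z)\geq1/128$, and $V(\vartheta_\lambda)<v_0(-1)$ for small $\lambda>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:probit}}\label{app:probit}
Case~1 is contained in Theorem~\ref{thm:deep}.

\begin{proof}[Proof of case 2]
The problem is invariant under orthogonal transformations, so we take $z_1,\dots,z_d$ to be the coordinate basis. Let $\kappa,\lambda,v$ correspond to $\tau$ in \eqref{eq:curve}, and put $s_*=1-\kappa\sqrt d$, $t_*=1-\kappa/\sqrt d$ and $\psi=\kappa\lambda$. Then
\begin{equation}\label{eq:identities}
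v=s_*t_*,\qquad1-\lambda^2v=\frac1{1+\psi},\qquad\lambda v(1+\psi)=\kappa.
\end{equation}
Consider the continuous function
\begin{equation*}
G(s,\Sigma)=D(s,\Sigma)+\frac\kappa{\sqrt{dv}}\sum_{i=1}^d\sqrt{s\Sigma_{ii}},
\end{equation*}
which has compact sublevel sets. By Hadamard's inequality, its minimizers have diagonal $\Sigma$. On diagonal matrices, it is strictly convex in $(\log s,\log\Sigma_{11},\dots,\log\Sigma_{dd})$. Its partial derivatives in these coordinates at $(s_*,t_*I_d)$ are $(s_*-1+\kappa\sqrt d)/2=0$ and $(t_*-1+\kappa/\sqrt d)/2=0$. This point is therefore the unique minimizer, and the minimum is $G_*=D(s_*,t_*I_d)+\kappa\sqrt d$.

\emph{Step 1: upper bound.} Give $M-1$ neurons zero means and covariances $(s_*,t_*I_d)$. Let the last one carry $\sqrt M(\lambda+\kappa)(1,\dots,1)^\top$, with covariances $(M^{-2},M^{-2}I_d)$. By \eqref{eq:probit-bounds} with $\Lambda=\lambda\sqrt M$, together with \eqref{eq:mgf} and \eqref{eq:identities},
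\begin{equation*}
\log\E\ell(f(z_i))\leq M\Bigl[\frac{\lambda^2}2+\frac12\log(1+\psi)-\lambda(\lambda+\kappa)\Bigr]+O(1)=-\tau M+O(1).
\end{equation*}
Adding the KL divergence gives
\begin{equation}\label{eq:probit-upper}
F_{T_M}(q_M^*)\leq M(\lambda\sqrt d+G_*)+O(\log M).
\end{equation}
In particular, $q_M^*$ has KL divergence $O(M)$, and $\E_{q_M^*}\ell(f(z_i))\leq CMe^{-\tau M}$.

\emph{Step 2: lower bound on the margins.} We use a change of measure, as in the proof of Cram\'er's theorem. Fix $i$. By \eqref{eq:decomposition}, under $q_M^*$ we can write
\begin{equation*}
\frac{f(z_i)}{\sqrt M}=\frac{w_i}{\sqrt M}+\frac{R_i\,e^\top\xi}{\sqrt M}+\frac1M\sum_m\rho_{mi}\eta_m\eta_m',\qquad\rho_{mi}=\sqrt{s_m(\Sigma_m)_{ii}}.
\end{equation*}
Here $\xi=(\eta_m,\eta_m')_{m\leq M}$ has law $P=\N(0,I_{2M})$, $e$ is a unit vector, and $R_i^2$ is the first term of \eqref{eq:variance} at $x=z_i$, with $R_i\geq0$. Lemma~\ref{lem:basic} and \eqref{eq:kl} show that $\rho_{mi}\leq1$ and that $R_i$ and $w_i/\sqrt M$ are bounded.

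Fix $\delta\in(0,\lambda/2]$. Let $\tilde P$ be the Gaussian law with mean $-\delta\sqrt Me$ under which the pairs $(\eta_m,\eta_m')$ are independent, with covariance
\begin{equation*}
\begin{pmatrix}1&\lambda\sqrt v\\\lambda\sqrt v&1\end{pmatrix}^{-1}=\begin{pmatrix}1+\psi&-\kappa/\sqrt v\\-\kappa/\sqrt v&1+\psi\end{pmatrix}.
\end{equation*}
This matrix has determinant $1+\psi$, so
\begin{equation*}
\KL(\tilde P\,\|\,P)=M\Bigl[\psi-\frac12\log(1+\psi)+\frac{\delta^2}2\Bigr]=M\Bigl[\tau-\frac{\lambda^2-\delta^2}2\Bigr].
\end{equation*}
Under $\tilde P$, the mean of $f(z_i)/\sqrt M$ is at most
\begin{equation*}
u_i=\frac{w_i}{\sqrt M}-\delta R_i-\frac\kappa{M\sqrt v}\sum_m\rho_{mi}+\frac{\delta^2}2.
\end{equation*}
Its squared gradient in $\xi$ is at most $2R_i^2/M+2\|\xi\|^2/M^2$, so its variance is $O(1/M)$ by the Gaussian Poincar\'e inequality. The event $E=\{f(z_i)/\sqrt M\leq u_i+M^{-1/4}\}$ thus satisfies $\tilde P(E)\to1$. The data-processing inequality gives $\KL(\tilde P\,\|\,P)\geq\tilde P(E)\log(1/P(E))-\log2$. Since $\ell$ is positive and decreasing, \eqref{eq:probit-bounds} now yields
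\begin{equation*}
-\tau+o(1)\geq\frac1M\log\E_{q_M^*}\ell(f(z_i))\geq-\tau+\frac{\lambda^2-\delta^2}2-\frac{(u_i)_+^2}2-o(1).
\end{equation*}
Hence $u_i\geq\sqrt{\lambda^2-\delta^2}-o(1)\geq\lambda-\delta^2/\lambda-o(1)$, that is,
\begin{equation}\label{eq:probit-margin}
\frac{w_i}{\sqrt M}\geq\lambda+\frac\kappa{M\sqrt v}\sum_m\rho_{mi}+\delta R_i-\Bigl(\frac1\lambda+\frac12\Bigr)\delta^2-o(1).
\end{equation}

\emph{Step 3: conclusion.} Insert \eqref{eq:probit-margin} and $\|w\|\geq d^{-1/2}\sum_iw_i$ into \eqref{eq:kl}, and compare with \eqref{eq:probit-upper}. This gives
\begin{equation*}
\frac1M\sum_m\bigl[G(s_m,\Sigma_m)-G_*\bigr]+\frac\delta{\sqrt d}\sum_iR_i\leq\sqrt d\Bigl(\frac1\lambda+\frac12\Bigr)\delta^2+o(1).
\end{equation*}
Both terms on the left are nonnegative, and $\delta$ is arbitrarily small. Therefore $R_i\to0$ for every $i$, and the first average tends to zero. All but $o(M)$ of the bounded pairs $(s_m,\Sigma_m)$ thus lie in any given neighbourhood of $(s_*,t_*I_d)$, so the second term of \eqref{eq:variance} converges to $v\|x\|^2$. The first term is a positive semidefinite quadratic form in $x$, with trace $\sum_iR_i^2\to0$.
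\end{proof}

\begin{proof}[Proof of case 3]
Let $\Lambda=\sqrt{2\log(1/T_M)}$ and $\varepsilon=M/\Lambda^2\to0$, and fix $\eta>0$. Give all neurons the covariances $(\varepsilon,\varepsilon I_d)$, and let one carry $(1+\eta)\Lambda\hat w$. The covariances cost $O(M\log(1/\varepsilon))=o(\sqrt M\Lambda)$. By \eqref{eq:probit-bounds} and \eqref{eq:mgf} with $t=\Lambda/\sqrt M$,
\begin{equation*}
\log\E\ell(f(z_i))\leq\frac{\Lambda^2}2-(1+\eta)\Lambda^2+O(\sqrt M\Lambda),
\end{equation*}
so the expected loss is $o(T_M)$. As $\eta$ is arbitrary, $F_{T_M}(q_M^*)\leq\sqrt M\Lambda(\|\hat w\|+o(1))$. The minimizer therefore satisfies
\begin{equation}\label{eq:cold}
\frac{\|w\|}\Lambda\leq\|\hat w\|+o(1),\qquad\E_{q_M^*}\ell(f(z_i))\leq C\Lambda^2e^{-\Lambda^2/2}.
\end{equation}
Jensen's inequality and \eqref{eq:probit-bounds} give $w^\top z_i/\Lambda\geq1-o(1)$ for all $i$. Hence $w/\Lambda\to\hat w$, and $w^\top z_i/\Lambda\to1$ if $x_i$ is a support vector.

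Suppose that $\Var_{q_M^*}f(z_i)\geq6\delta>0$ along a subsequence, for such an $i$. In \eqref{eq:decomposition}, one of $U$, $V$ and $\sum_mX_m$ has variance at least $2\delta$. Call it $Y$. Then $Y$ has the law of $\sqrt SZ$, where $S$ is independent of $Z$ and is either a constant or a nonnegative combination of independent $\chi_1^2$ variables. In both cases $\E S\geq2\delta$ and $\E S^2\leq3(\E S)^2$, so the Paley-Zygmund inequality gives $\mathbb P(S\geq\delta)\geq1/12$. By Lemma~\ref{lem:order} and \eqref{eq:probit-bounds}, for large $M$,
\begin{equation*}
\E_{q_M^*}\ell(f(z_i))\geq\E\,\Phi(-w^\top z_i-Y)=\E\,\Phi\Bigl(-\frac{w^\top z_i}{\sqrt{1+S}}\Bigr)\geq\frac1{12}\Phi\Bigl(-\frac{w^\top z_i}{\sqrt{1+\delta}}\Bigr).
\end{equation*}
The right side is $\exp\bigl(-(1+o(1))\Lambda^2/(2+2\delta)\bigr)$, which contradicts \eqref{eq:cold}.
\end{proof}

\end{document}
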